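# Convergence of the Min-Equilibrium Algorithm along Regular Selections: A First-Exit Approach

Claude

*Autonomous unpublished manuscript*

**Keywords:** Min-equilibrium algorithm, point-to-set convergence, Palais–Smale condition, envelope formula.

**Abstract**

We give a short proof of Zhou's point-to-set convergence theorem for the min-equilibrium algorithm, under its original Palais–Smale and trapping hypotheses. One telescoping sum replaces Ekeland's principle and the preliminary convergence theorems. Both proofs need a descent inequality, which was originally asserted for every continuous equilibrium selection. An example shows that in this generality the inequality and the theorem are false. We prove both for continuous selections that are pointwise Lipschitz, or consist of local maxima, or consist of the max-min points used by the algorithm. In the last case we assume continuous trough selections, and either a separable space or continuously varying trough subspaces.

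## 1 Introduction

When an objective $J(x,y)$ depends on a variable $x$ that can be chosen and a variable $y$ that cannot, one usually guards against the worst $y$. Zhou [13] proposed instead to follow a branch $y=q(x)$ of equilibria of $J(x,\cdot)$, and to minimize $J(x,q(x))$ by steepest descent with step halving. The main theorem of that paper [13, Theorem 4.3] can be summarized as follows.

(1.1) Let $J$ be $C^1$ and satisfy the Palais–Smale condition, and let $q$ be continuous. If the iteration starts in a trap whose critical points all lie at its bottom level $c$, then the distance from the iterates to the critical set at level $c$ tends to zero.

The proof in [13], modeled on Yao and Zhou [12], first establishes a locally uniform bound for an exact stepsize and a subsequence convergence theorem. It then applies Ekeland's variational principle to build a second sequence near the iterates, and transfers gradient estimates from one sequence to the other. This leaves two questions:

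(a) Can the distance to the critical set be estimated directly?

(b) Which property of $q$ makes $-J'_x(x,q(x))$ a descent direction?

The answer to (a) is yes. Away from the critical set the gradient is bounded below, so the distance traveled there is controlled by the decrease of the objective. A late iterate has little decrease left, yet the sequence must still come close to the critical set. So that iterate is already close to it.

Question (b) arises because the descent inequality [13, Theorem 2.1] does not follow from continuity of $q$. In fact **(1.1), read literally, is false**, as Section 5 shows. We prove (1.1), otherwise unchanged, whenever that inequality holds. We also prove the inequality for three classes of continuous selections, which we call *regular*:

- pointwise Lipschitz selections, for which the argument of [13, Theorem 2.1] is valid;
- selections of local maxima;
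- the max-min selections of the algorithm, if their trough selections are continuous, and if either the $y$-space is separable or the trough subspaces vary continuously.

In the last two classes, $q$ need only be continuous in $x$, as [13] intended. No result of [13] is used.

Several ingredients are known. The gradient bound is the first step of the deformation lemma [9]. The Cauchy sequence argument in Section 4 appears in [13, Theorem 4.2] and [2, Theorem 2.10], and the use of a single trial stepsize appears in [2, Remark 2.5]. Summing decreases up to a first exit is familiar from trust-region methods [8, Chapter 4]. Our simplification is to apply this device to the distance from the critical set.

For the related local minimax method of Li and Zhou [4, 5], convergence of the whole sequence is proved in [2, Theorem 2.14], in [6] and, as reported in [6], in [14]. Those results assume an isolated critical point, which (1.1) does not.

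Section 2 proves the descent inequality for the first two classes. Section 3 treats the third, and is needed only to repair the gap for non-Lipschitz max-min selections. Section 4 contains the algorithm and the convergence proof, and can be read directly after Section 2. Section 5 gives the counterexample.

## 2 Equilibrium Selections and Descent

Let $X,Y$ be real Hilbert spaces and let $J\in C^1(X\times Y,\mathbb R)$. Throughout, $q:X\to Y$ is a continuous *$y$-equilibrium selection*, that is, $J'_y(x,q(x))=0$ for all $x$. Put

$$G(x)=J(x,q(x)),\qquad g(x)=J'_x(x,q(x)).$$

Both maps are continuous, and $\nabla J(x,q(x))=(g(x),0)$. The descent inequality in question is

$$g(x)\ne0\ \Longrightarrow\ G(x-sg(x))<G(x)-\frac s2\|g(x)\|^2\quad\text{for all small }s>0. \tag{D}$$

For a subspace $L\subset Y$, let $S_{L^\perp}$ be the unit sphere of $L^\perp$, and let $[L,v]=L+\mathbb Rv$.

**DEFINITION 2.1.** *We call $q$ a* max-min selection *of level $k\ge1$ if for each $x$ there are a point $y_x^0\in Y$, a subspace $L_x$ of dimension $k-1$, a vector $v_x\in S_{L_x^\perp}$, and a map $p_x$ (a* trough selection*) defined on a neighborhood of $v_x$ in $S_{L_x^\perp}$, such that*

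1. *$p_x(v)\in[L_x,v]$ is a local minimum point of $J(x,y_x^0+\cdot)$ on $[L_x,v]$;*
2. *$v_x$ is a local maximum point of $v\mapsto J(x,y_x^0+p_x(v))$;*
3. *$q(x)=y_x^0+p_x(v_x)$ and $p_x(v_x)\notin L_x$.*

*The* trough subspace *is $E_x=[L_x,v_x]$, and $P_x$ is the orthogonal projection onto it.*

This is the construction of [13, Section 3]. There $y_x^0$ is a local maximum point and $L_x$ is spanned by saddle points found earlier. We need neither fact.

**DEFINITION 2.2.** *The continuous selection $q$ is* regular *if one of the following holds.*

- **(R1)** *For each $x$, $\|q(x')-q(x)\|=O(\|x'-x\|)$ as $x'\to x$.*
- **(R2)** *For each $x$, $q(x)$ is a local maximum point of $J(x,\cdot)$.*
- **(R3)** *$q$ is a max-min selection, each $p_x$ is continuous near $v_x$, and either $Y$ is separable or $x\mapsto P_x$ is continuous in operator norm.*

Continuity of $p_x$ is the usual hypothesis for convergence of the inner solver [5]. It also follows from the nondegeneracy test in [13, Section 5].

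By the mean value theorem and the continuity of $J'_x$,

$$J(x',w)-J(x,w)=\langle g(x),x'-x\rangle+o(\|x'-x\|)\quad\text{as }x'\to x,\ w\to q(x). \tag{2.1}$$

The next proof is the standard envelope argument; compare Danskin [1] and [7, Lemma 3.2].

**THEOREM 2.1.** *Each of (R1) and (R2) implies (D).*

*Proof.* Taking $w=q(x')$ in (2.1) gives

$$G(x')-G(x)=\langle g(x),x'-x\rangle+o(\|x'-x\|)+\big[J(x,q(x'))-J(x,q(x))\big].$$

Under (R1) the bracket is $o(\|x'-x\|)$, since $J'_y(x,q(x))=0$. Under (R2) it is nonpositive for $x'$ near $x$. Now take $x'=x-sg(x)$. ∎

## 3 Descent Analysis of Max-Min Selections

To use (2.1) at a saddle point, we look for a point $w$ near $q(x)$ with $J(x,w)\le G(x)$ and $J(x',w)\ge G(x')$. We find it by intersecting the trough surface at $x$ with the plane $q(x')+E_{x'}$.

**LEMMA 3.1.** *Assume (R3). If $x_j\to x$ and $\|P_{x_j}-P_x\|\to0$, then for large $j$ there are points $w_j\in q(x_j)+E_{x_j}$ such that $w_j\to q(x)$ and $J(x,w_j)\le G(x)$.*

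*Proof.* Write $E=E_x$ and $P=P_x$. For small $u\in E^\perp$, let $v=(v_x+u)/\|v_x+u\|$. Since $p_x(v)\in[L_x,v]$, we can write

$$w(u):=y_x^0+p_x(v)=q(x)+\theta(u)+\tau(u)u,$$

where $\theta(u)\in E$ and $\tau(u)=\langle p_x(v),v_x\rangle$ are continuous, $\theta(0)=0$, and $\tau(0)\neq0$. Choose $\rho,\kappa>0$ such that

$$\|\theta(u)\|\le1,\qquad|\tau(u)|\ge\kappa,\qquad J(x,w(u))\le G(x)\qquad\text{for }\|u\|\le\rho.$$

The last inequality comes from condition 2 of Definition 2.1.

For large $j$, the operator $A_j=P_{x_j}(PP_{x_j}|_E)^{-1}:E\to E_{x_j}$ is defined. It satisfies $PA_j=I_E$ and tends to the inclusion $E\to Y$. Set $\Delta_j=q(x_j)-q(x)$ and

$$\alpha_j(e)=\Delta_j+A_j(e-P\Delta_j)-e,\qquad e\in E.$$

Then $\alpha_j$ is an affine map into $E^\perp$, and

$$q(x)+e+\alpha_j(e)\in q(x_j)+E_{x_j},\qquad \eta_j:=\sup_{\|e\|\le1}\|\alpha_j(e)\|\to0. \tag{3.1}$$

Once $\eta_j\le\kappa\rho$, the continuous map $u\mapsto\alpha_j(\theta(u))/\tau(u)$ sends the closed $\rho$-ball of the finite-dimensional space $\operatorname{span}\alpha_j(E)$ into itself. By Brouwer's theorem it has a fixed point $u_j$, and $\|u_j\|\le\eta_j/\kappa\to0$. By (3.1),

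$$w_j=w(u_j)=q(x)+\theta(u_j)+\alpha_j(\theta(u_j))$$

has the required properties. ∎

Neither $P_x$ nor the radius on which $q(x)$ minimizes $J(x,\cdot)$ along $E_x$ need be continuous in $x$. We handle this by a countability argument in the spirit of Zygmund's monotonicity criterion [10].

**THEOREM 3.1.** *Under (R3), $G$ is $C^1$ and $\nabla G=g$. In particular, (D) holds.*

*Proof.* Fix $x,h\in X$ and $\varepsilon>0$. Put $x(t)=x+th$ and

$$\psi(t)=G(x(t))-\int_0^t\langle g(x(\sigma)),h\rangle\,d\sigma-\varepsilon t,\qquad0\le t\le1.$$

Suppose that $\psi(1)>\psi(0)$. For each value in $(\psi(0),\psi(1))$, take the first time at which $\psi$ attains it. These times form an uncountable set $T$ on which $\psi$ is strictly increasing. For $t\in T$, condition 1 of Definition 2.1 gives $r_t>0$ such that

$$J(x(t),q(x(t))+e)\ge G(x(t))\qquad\text{for }e\in E_{x(t)},\ \|e\|<r_t. \tag{3.2}$$

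The triples $\xi(t)=(t,r_t,P_{x(t)})$ lie in a separable metric space. Indeed, finite-rank operators on a separable $Y$ form a norm-separable set, and in the other case of (R3) the projections lie on a continuous curve.

Fix a countable base of this space. For each basic set $B$, mark the largest element of $\{t\in T:\xi(t)\in B\}$, if there is one. Since $T$ is uncountable, some $t\in T$ is unmarked. Hence there are $t_j\in T$ with $t_j>t$ and $\xi(t_j)\to\xi(t)$.

Apply Lemma 3.1 to $x(t_j)\to x(t)$. Since $\|w_j-q(x(t_j))\|\to0$ and $r_{t_j}\to r_t>0$, (3.2) gives $J(x(t_j),w_j)\ge G(x(t_j))$ for large $j$. By (2.1),

$$G(x(t_j))-G(x(t))\le J(x(t_j),w_j)-J(x(t),w_j)=(t_j-t)\big(\langle g(x(t)),h\rangle+o(1)\big).$$

Thus $\psi(t_j)-\psi(t)\le(t_j-t)(-\varepsilon+o(1))<0$ for large $j$, although $\psi$ increases on $T$. This contradiction shows that $\psi(1)\le\psi(0)$. Letting $\varepsilon\to0$, we obtain

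$$G(x+h)-G(x)\le\int_0^1\langle g(x+\sigma h),h\rangle\,d\sigma.$$

Exchanging the endpoints gives equality. Since $g$ is continuous, the theorem follows. ∎

## 4 The algorithm and its convergence

### 4.1 The steps of the algorithm

Fix $\lambda>0$ and $x_0\in X$. The algorithm of [13] repeats the following steps for $n=0,1,\dots$

**Step 1:** Compute $q(x_n)$ and $g(x_n)$.

**Step 2:** Let $s_n$ be the largest number $s=\lambda/2^m$, $m\in\mathbb N$, that satisfies, at $x=x_n$,

$$2^m>\|g(x)\|,\qquad G(x-sg(x))\le G(x)-\frac s2\|g(x)\|^2. \tag{4.1}$$

**Step 3:** Set $x_{n+1}=x_n-s_ng(x_n)$.

Under (D) the stepsize always exists. To study convergence we omit the stopping test, so the sequence is constant once $g(x_n)=0$. By (4.1),

$$\|x_{n+1}-x_n\|<\lambda,\qquad\|g(x_n)\|\,\|x_{n+1}-x_n\|\le2\big(G(x_n)-G(x_{n+1})\big). \tag{4.2}$$

### 4.2 The convergence result

**DEFINITION 4.1.** *$J$ satisfies the* Palais–Smale (PS) condition *if a convergent subsequence can be extracted from every sequence along which $J$ is bounded and $\nabla J\to0$.*

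Let $K=\{x:g(x)=0\}$ and $K_c=\{x\in K:G(x)=c\}$. The distance to the empty set is $+\infty$.

**THEOREM 4.1.** *Let $J$ satisfy the PS condition. Let $q$ be a regular selection or, more generally, any continuous $y$-equilibrium selection satisfying (D). Let $\emptyset\ne V_2\subset V_1\subset X$ be open sets such that*

*(a) $c=\inf_{V_1}G>-\infty$ and $V_1\cap K\subset K_c$;*

*(b) for some $d>0$,*

$$\inf\{G(x):x\in V_1,\ \operatorname{dis}(x,\partial V_1)\le d\}=a>b=\sup_{V_2}G>c.$$

*If $\lambda<d$ and $x_0\in V_2$, then $K_c\neq\emptyset$ and $\operatorname{dis}(x_n,K_c)\to0$.*

*Proof.* Regular selections satisfy (D) by Theorems 2.1 and 3.1. Let $\Omega=\{x\in V_1:G(x)\le b\}$. By (b), every point of $\Omega$ is farther than $d$ from $\partial V_1$. Hence $\Omega$ is closed, and the $d$-ball about each of its points lies in $V_1$. By (4.2) and induction, all $x_n$ lie in $\Omega$, so $G(x_n)$ decreases to a limit $\ell\ge c$.

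Fix $\varepsilon>0$ and let $F=\{x\in\Omega:\operatorname{dis}(x,K_c)\ge\varepsilon\}$. On this closed set $G$ is bounded and, by (a), $g$ has no zero. The PS condition therefore gives $\delta>0$ with $\|g\|\ge\delta$ on $F$. Summing (4.2), we get

$$\|x_N-x_n\|\le\frac2\delta\big(G(x_n)-\ell\big)\qquad\text{whenever }N\ge n\text{ and }x_n,\dots,x_{N-1}\in F. \tag{4.3}$$

No tail of the sequence lies in $F$. Otherwise (4.3) makes the sequence Cauchy, with a limit $\bar x\in F$. By (D), some $s=\lambda/2^m$ satisfies both inequalities in (4.1) strictly at $\bar x$, and hence at $x_n$ for large $n$. Then $s_n\ge s$ and $\|x_{n+1}-x_n\|\ge s\delta$, which contradicts convergence.

So for every $n$ there is a first $N\ge n$ with $x_N\notin F$. In particular $K_c\ne\emptyset$, and (4.3) gives

$$\operatorname{dis}(x_n,K_c)<\varepsilon+\frac2\delta\big(G(x_n)-\ell\big).$$

The right side is less than $2\varepsilon$ for large $n$. ∎

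The PS condition makes $K_c$ compact, so it also follows that $G(x_n)\to c$ and $\nabla J(x_n,q(x_n))\to0$. If $V_1\cap K_c$ is a single point, then $x_n$ converges to it.

## 5 Continuity of the Selection $q$ Is Not Enough

The proof of [13, Theorem 2.1] treats a remainder $o(\|x'-x\|+\|q(x')-q(x)\|)$ as if it were $o(\|x'-x\|)$. This can fail, because a function need not be constant along a path of critical points. That phenomenon is due to Whitney [11]; see Kupka [3] for the failure of Sard's theorem in Hilbert space. We use a folklore form of it, an integral functional that is critical at indicator functions.

**THEOREM 5.1.** *There are a $C^1$ functional satisfying the PS condition, a continuous $y$-equilibrium selection $q$, and data satisfying (a), (b), $\lambda<d$ and $x_0\in V_2$, such that every step of the algorithm is defined but $\operatorname{dis}(x_n,K_c)\to1$. Moreover, $Y$ is separable and $q$ is a max-min selection of level $1$, with discontinuous trough selections.*

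*Proof.* Let $X=\mathbb R$ and $Y=L^2(0,1)\times\mathbb R$, with points $y=(u,z)$. The path $\gamma(t)=\mathbf 1_{[0,t]}$, $0\le t\le1$, is continuous in $L^2$, so its closed convex hull $C$ is compact. Let $\Pi$ be the nearest-point projection onto $C$. Recall that $\operatorname{dis}(u,C)^2$ is $C^1$ with gradient $2(u-\Pi u)$.

Let $W(t)=\sin^2(\pi t/2)$. Let $\phi(x)=x^2/2$ for $|x|\le1$ and $\phi(x)=|x|-1/2$ otherwise. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ for $z\le1/4$ and $1$ for $z\ge1/2$. Define

$$J(x,u,z)=\phi(x)+\chi(z)\int_0^1W(u(t))\,dt-3\operatorname{dis}(u,C)^2+(z^2-1)^2.$$

Since $|W''|\le\pi^2/2<5$, this functional is $C^1$, and

$$J'_u=\chi(z)W'(u)-6(u-\Pi u),\qquad J'_z=\chi'(z)\int_0^1W(u)\,dt+4z(z^2-1).$$

*The PS condition.* If $\nabla J(x_j,u_j,z_j)\to0$, then $x_j\to0$ and $z_j$ is bounded. Pass to a subsequence along which $z_j\to z$ and $\Pi u_j$ converges. Since $W'$ is bounded, $f_j=6u_j-\chi(z)W'(u_j)$ converges. The bound on $W''$ gives $\|u_i-u_j\|\le\|f_i-f_j\|$, so $u_j$ converges too.

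*The selection.* Let $\mu(x)=2\max\{0,\min\{x,1-x\}\}$ and $q(x)=(\gamma(\mu(x)),1)$. Since $W'(0)=W'(1)=0$, this is a continuous $y$-equilibrium selection, with

$$G=\phi+\mu,\qquad g=\phi',\qquad K=\{0\}.$$

For $V_1=(-5,5)$, $V_2=(-2,2)$ and $d=2$, conditions (a) and (b) hold with $a=5/2$, $b=3/2$ and $c=0$.

*The iterates.* Take $\lambda=1$ and $x_0=4/3$. We claim that $x_n=1+\sigma_n$, where $\sigma_n=4^{-n}/3$. At such a point $g=1$, so the trial steps are $1/2,1/4,\dots$. A trial step $s>\sigma_n$ satisfies $s\ge3\sigma_n/2$. It is rejected, because

$$G(x_n-s)-G(x_n)\ge-s+2(s-\sigma_n)\ge-s/3>-s/2.$$

The next trial step is $s=3\sigma_n/4$. It decreases $G$ by exactly $s$ and is accepted. This proves the claim by induction. Hence $x_n\to1$, while $K_c=\{0\}$.

*The max-min structure.* Take $L_x=\{0\}$, $v_x=p_x(v_x)=(0,1)$ and $y_x^0=(\gamma(\mu(x)),0)$. Then $y_x^0$ is a local maximum point of $J(x,\cdot)$, and $q(x)$ is a local minimum point on $y_x^0+\mathbb Rv_x$.

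On a nearby line $y_x^0+z(\omega,1)$, with $0<\|\omega\|\le1/2$, the function $J-\phi(x)$ equals $1$ at $z=0$, is at most $0$ at $z=-1$, and is at least $6$ at $z=-2$. So the line contains a local minimum point with $-2<z<0$ and $J\le\phi(x)\le G(x)$. Using these points to define $p_x(v)$ for $v\ne v_x$ fulfills Definition 2.1. ∎

Thus Theorem 4.1 fails if (D) is omitted, and continuity of the trough selections cannot be deleted from (R3). We do not know whether continuity of $p_x$ at $v_x$ alone suffices, or whether the last condition in (R3) can be removed.
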